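# Convexifying Several Quantized Neurons at Once: Exact Formulations of Size Polynomial in the Bit Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron quantized to $\kappa$ bits has $2^\kappa$ linear pieces, and the known convex hull formulations list all of them. We show that this is unnecessary. For every fixed $m$, the convex hull of the joint graph of $m$ quantized neurons over a box has an exact extended formulation of size polynomial in the number of inputs, in $\kappa$, and in the encoding length of the data. The formulation can be written down in polynomial time. The neurons may feed one another, and the box may be replaced by any Minkowski sum of polytopes given by their vertices. The result follows from a polyhedral counterpart of Lenstra's theorem: a mixed-integer set with bounded variables, a fixed number of integer variables and a fixed number of further constraints has a polynomial-size extended formulation, however many continuous variables it has.

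## 1. Introduction

Optimization-based verifiers describe a trained neural network one small part at a time, and their strength depends on how well each part is convexified. For a single neuron over a box, convex hull descriptions are known for ReLU activations (Anderson et al. 2020), binarized activations (Han and Gómez 2021) and S-shaped activations (Carrasco and Muñoz 2024). Anh-Nguyen and Huchette (2022) treat staircase activations with $k$ pieces through the Cayley embedding, and separate over its convex hull in time $O(n\log n+k)$ for $n$ inputs. Tighter relaxations come from convexifying several neurons together (Singh et al. 2019, Müller et al. 2022).

Quantized networks are the main application of staircase formulations, and they expose a limitation. A $\kappa$-bit quantizer is specified by $O(\kappa)$ bits, but its Cayley embedding has $2^\kappa$ binary variables. A group of $m$ such neurons has up to $2^{\kappa m}$ pieces, and the disjunctive formulation of Balas (1998) copies the input for each one. We ask whether the exact hull has a formulation that grows polynomially with the number of bits.

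Each quantizer can be modeled by one general integer variable. For fixed $m$ we can therefore optimize over the group in polynomial time (Lenstra 1983). However, a verifier has to place the hull inside a larger model, and efficient optimization does not in general give a small formulation (Rothvoss 2017).

The closest earlier results concern mixed-integer hulls with few integer variables. Hildebrand et al. (2015) compute them in polynomial time when the number of continuous variables is also fixed, or when the polytope is listed by its vertices. A box of growing dimension meets neither condition. They show that a box with a single integrality condition can have a hull with exponentially many facets, and leave open whether their example has a polynomial-size extended formulation (their Remark 4). An exponential-size description for one row and one integer variable is due to Magnanti et al. (1993). Cevallos et al. (2018) approximate any hull with $m$ integer variables to relative error $\delta$, at the cost of a factor $(1+m/\delta)^{O(m)}$ in size. To our knowledge, no exact polynomial-size formulation was known in our setting.

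Our contributions are the following.

1. *Exact formulations for groups of quantized neurons.* The convex hull of $m$ quantized neurons, connected in any feedforward pattern, has an extended formulation of size $L^{O(m^2)}$, where $L$ is the encoding length (Theorem 1). The input domain may be a box, a zonotope, an $\ell_1$-ball or a product of simplices.
2. *A polyhedral counterpart of Lenstra's theorem.* The same bound holds for any product of simplices cut by a total of $m$ equations and integrality conditions (Theorem 2). In particular, it holds for bounded mixed-integer programs with few rows and few integer variables (Corollary 1).
3. *An explicit formulation for one neuron.* A box with one integrality condition has a hull formulation of size $O(n^2)$, whatever the data (Proposition 3). This settles the example of Hildebrand et al.

Lenstra's algorithm branches on a few parallel hyperplanes chosen for one objective, whereas a formulation must serve every objective. We show that polynomially many directions suffice. The positions of the hyperplanes remain exponentially many, since they depend on which variables the objective pins to their bounds. We remove this dependence by reducing the coefficients of those variables modulo one. The reduction is correct only on the face where the variables are pinned, so our induction carries a quantitative guarantee near every face.

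Several ingredients are borrowed. Recursion on flat directions is due to Lenstra (1983), and Cevallos et al. (2018) used it for approximate formulations. Our treatment of one equation bit by bit follows the monotone circuits of Beimel and Weinreb (2006), which Bazzi et al. (2017) applied to knapsack formulations. We also use lift-and-project (Balas et al. 1993), rounding followed by dynamic programming (Ibarra and Kim 1975), and coefficient truncation as in knapsack cover inequalities (Carr et al. 2000).

Section 2 states the model and the main theorems. Section 3 proves the polyhedral lemmas, and Section 4 assembles them into a relaxation for binary points. Section 5 turns that relaxation into exact formulations for neurons.

## 2. Problem Formulation

We write $[N]=\{1,\dots,N\}$. An *extended formulation* of a polytope is a linear system of which the polytope is an affine image. Its *size* is its number of inequalities. All data are rational and written in binary.

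**Definition 1.** A function $f$ is **quantized piecewise linear** with $k$ regimes if there are breakpoints $h_0<\dots<h_k$ such that
$$f(u)=a_iu+d_i+s_i\lfloor \alpha_iu+\beta_i\rfloor\qquad\text{for } h_{i-1}<u<h_i,\ i\in[k].$$

Taking $s_i=\alpha_i=0$ gives every piecewise linear function. The clipped $\kappa$-bit quantizer of Zhou et al. (2016) has $2^\kappa$ pieces but only three regimes.

As in Anh-Nguyen and Huchette (2022), we allow both one-sided values at a jump. Let $t_i^-$ and $t_i^+$ be the least and greatest values of the floor on the open regime $i$. We model that regime by the set $\Gamma_i$ of all $(u,y,t)$ with
$$h_{i-1}\le u\le h_i,\quad t\in\mathbb Z\cap[t_i^-,t_i^+],\quad t\le\alpha_iu+\beta_i\le t+1,\quad y=a_iu+d_i+s_it. \tag{1}$$

The input $x$ ranges over a Minkowski sum $D$ of polytopes, each listed by its vertices. There are $m$ neurons, each with its own activation function. Neuron $\nu$ has pre-activation $u_\nu=w_\nu\cdot(x,y_1,\dots,y_{\nu-1})+b_\nu$. Let $S$ be the set of all $(x,y,t,z)$ such that $x\in D$ and, for each $\nu\in[m]$, there is a regime $i$ for which $z_\nu$ is the $i$th unit vector and $(u_\nu,y_\nu,t_\nu)\in\Gamma_{\nu,i}$. Thus $z$ is a Cayley embedding of the regimes, and $t$ counts the steps inside a regime.

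**Theorem 1.** *Let $L$ be the encoding length of $D$ and of the $m$ neurons. Then $\operatorname{conv}(S)$ has an extended formulation of size $L^{O(m^2)}$, which for fixed $m$ can be computed in polynomial time. Moreover, $S$ is exactly the set of points of $\operatorname{conv}(S)$ at which $t$ and $z$ are integral.*

We derive Theorem 1 from a statement about products of simplices. Partition $[N]$ into nonempty *blocks*, and let $\Delta$ be the set of $x\in\mathbb R^N_+$ whose coordinates sum to one on every block.

**Definition 2.** A **system of type $(r,p)$** consists of $E\in\mathbb Q^{r\times N}$, $e\in\mathbb Q^r$, $A\in\mathbb Q^{p\times N}$ and $b\in\mathbb Q^p$. It defines
$$P=\{x\in\Delta: Ex=e\},\qquad X=\{x\in P: Ax+b\in\mathbb Z^p\}.$$

**Theorem 2.** *For a system of type $(r,p)$ with $m=r+p\ge1$ and encoding length $L$, the polytope $\operatorname{conv}(X)$ has an extended formulation of size $L^{O(m^2)}$. For fixed $m$ it can be computed in polynomial time.*

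We use four standard facts.

- **(F1)** Sizes add under intersection. The convex hull of a union of polytopes of sizes $\sigma_i$ has size at most $\sum_i(\sigma_i+1)$ (Balas 1998).
- **(F2)** The unit source–sink flows of an acyclic digraph are the convex combinations of its source–sink paths.
- **(F3)** Given $w\in\mathbb Q^n$ and a positive integer $\Lambda$, one can find in polynomial time $\bar w\in\mathbb Z^n$ with $\|\bar w\|_\infty\le2^{4n^3}\Lambda^{n(n+2)}$ such that $\bar w\cdot v$ and $w\cdot v$ have the same sign for every integral $v$ with $\|v\|_1<\Lambda$ (Frank and Tardos 1987).
- **(F4)** There is an integer $\omega(p)=O(p^2)$ such that every convex body $C\subseteq\mathbb R^p$ without integer points satisfies $\max_C\pi\cdot t-\min_C\pi\cdot t\le\omega(p)$ for some nonzero $\pi\in\mathbb Z^p$ (Kannan and Lovász 1988). By a slight thickening, the same holds for every nonempty compact convex set without integer points.

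## 3. Polyhedral Results

In this section and the next, we fix a system with $m=r+p\ge1$. By adding singleton blocks with zero columns, we may assume $N\ge\max\{m,2\}$. For $Y\subseteq\Delta$ and $Z\subseteq[N]$, put
$$Y^{01}=Y\cap\{0,1\}^N,\qquad x(Z)=\sum_{j\in Z}x_j,\qquad Y_Z=\{x\in Y:x(Z)=0\}.$$
The sets $\Delta_Z$ are the faces of $\Delta$, and $x(Z)$ measures how far $x$ is from the face $\Delta_Z$.

For now we only ask a relaxation to contain the binary points of $X$. In return, we ask that inequalities valid on a face extend to it with small coefficients.

**Definition 3.** A polytope $Q$ is a **$K$-tight relaxation** of $X$ if $X^{01}\subseteq Q\subseteq\Delta$ and, for all $Z\subseteq[N]$ and $c\in\mathbb R^N_+$,
$$c\cdot x\ge1\ \text{ on } X_Z\qquad\Longrightarrow\qquad c\cdot x+Kx(Z)\ge1\ \text{ on } Q. \tag{2}$$

**Lemma 1.** *(a) Every $K$-tight relaxation of $X$ is contained in $\operatorname{conv}(X)$. (b) It suffices to check (2) for $c\in[0,K]^N$.*

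*Proof.* (a) The sum of all coordinates is constant on $\Delta$. After adding a multiple of it and scaling, any inequality valid for $X$ takes the form $c\cdot x\ge1$ with $c\ge0$. Apply (2) with $Z=\emptyset$.

(b) Given $(c,Z)$, let $Z'=Z\cup\{j:c_j>K\}$, and obtain $c'$ from $c$ by zeroing the entries in $Z'$. Then $c'\cdot x\ge1$ on $X_{Z'}$, and $c'\cdot x+Kx(Z')\le c\cdot x+Kx(Z)$ on $\Delta$. ∎

### 3.1. Empty Faces

The polytope $P$ can pass exponentially close to a face without meeting it. We first cut away a neighborhood of every such face, with radius inverse polynomial in $N$.

**Lemma 2.** *There is an integer $K_1=N^{O(1)}$, depending only on $N$, and a polytope $Q^1(P)$ of size $N^{O(m)}$ such that $P^{01}\subseteq Q^1(P)\subseteq P$ and, whenever $P_Z=\emptyset$, we have $K_1x(Z)\ge1$ on $Q^1(P)$.*

*Proof.* If $Z$ contains a block, then $x(Z)\ge1$ on $\Delta$. We therefore only consider sets $Z$ with $\Delta_Z\ne\emptyset$.

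**Step 1: one equation.** Given $(a,\theta)$, we construct a polytope $Q(a,\theta)\subseteq\Delta$ that contains the binary solutions of $a\cdot x=\theta$. It will satisfy $K_1x(Z)\ge1$ whenever $a\cdot x<\theta$ throughout $\Delta_Z$.

Order each block by nondecreasing $a_j$. Let $y_j(x)$ be the sum of $x_j$ and all later coordinates in its block. Then $y(x)\in[0,1]^N$, and $y(x)$ is binary when $x$ is. Summation by parts gives
$$a\cdot x-\theta=d\cdot y(x)-\theta'\quad\text{on }\Delta$$
for some $d\ge0$ and some $\theta'$. Apply (F3) to $(d,\theta')$ with $\Lambda=N+2$. We obtain integers $(\bar d,\bar\theta)$ such that $\bar d\cdot y-\bar\theta$ and $d\cdot y-\theta'$ have the same sign for every binary $y$. Moreover, $0\le\bar d_j<2^\ell$, where $\ell=O(N^3)$ depends only on $N$. Write $\bar d=\sum_{i=0}^{\ell-1}2^id^i$ with $d^i\in\{0,1\}^N$.

Consider a digraph with layers $0,\dots,\ell$. Layer $i$ consists of the integers in $[\bar\theta/2^i-N,\ \bar\theta/2^i]$. For $\sigma\in\{0,\dots,N\}$, an arc labeled $\sigma$ joins node $s$ of layer $i$ to node $(s-\sigma)/2$ of layer $i+1$, if that node exists. The label sequences of the paths from $\bar\theta$ in layer $0$ to $0$ in layer $\ell$ are exactly the solutions of $\sum_i2^i\sigma_i=\bar\theta$ in $\{0,\dots,N\}^\ell$.

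For a unit flow between these two nodes, let $\lambda_{i,\sigma}$ be the total flow on arcs that leave layer $i$ with label $\sigma$. Define $Q(a,\theta)$ as the set of $x\in\Delta$ for which there are a unit flow and vectors $y^{i,\sigma}$ with
$$0\le y^{i,\sigma}\le\lambda_{i,\sigma}\mathbf 1,\qquad d^i\cdot y^{i,\sigma}=\sigma\lambda_{i,\sigma},\qquad\sum_\sigma y^{i,\sigma}=y(x)$$
for all $i$ and $\sigma$. This formulation has size $N^{O(1)}$. It contains each binary solution $x$, using the path with labels $\sigma_i=d^i\cdot y(x)$.

Suppose that $a\cdot x<\theta$ on $\Delta_Z$. Let $v$ be the vertex of $\Delta_Z$ that selects in each block the last index outside $Z$. Put $J=\{j:y_j(v)=0\}$. If $j\in J$, then $j$ and all later indices of its block lie in $Z$. Hence $\sum_{j\in J}y_j(x)\le Nx(Z)$.

Since $\bar d\cdot y(v)<\bar\theta$, every path has a layer $i$ with $\sigma_i>d^i\cdot y(v)$. Let $x\in Q(a,\theta)$. By (F2), some layer $i$ carries total flow at least $1/\ell$ on labels $\sigma>d^i\cdot y(v)$. For each such label,
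$$\sum_{j\in J}y_j^{i,\sigma}\ge d^i\cdot y^{i,\sigma}-\lambda_{i,\sigma}\,d^i\cdot y(v)\ge\lambda_{i,\sigma}.$$
Summing over these labels gives $Nx(Z)\ge1/\ell$. We take $K_1=N\ell$.

**Step 2: several equations.** If $P_Z=\emptyset$, separation shows that the function
$$\mu\mapsto\max_{x\in\Delta_Z}\mu\cdot(Ex-e)$$
is negative somewhere on $\mathbb R^r$. Consider the arrangement of the coordinate hyperplanes and the hyperplanes $\mu\cdot(E_j-E_{j'})=0$, where $E_j\ne E_{j'}$ are columns of $E$. Its closed cells are pointed cones, and the function is linear on each of them. It is therefore negative on an extreme ray of some cell.

These rays do not depend on $Z$, and there are $N^{O(m)}$ of them. Let $Q^1(P)$ be the intersection of $P$ with the polytopes $Q(\mu^\top E,\mu\cdot e)$, taking one $\mu$ on each ray. ∎

### 3.2. Forced Zeros

On a face, the equations may force further coordinates of a binary point to vanish. Define
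$$Z^*=\{j\in[N]:\text{no }x\in P_Z\text{ has }x_j=1\}\supseteq Z.$$

**Lemma 3.** *Let $K_2=NK_1$. There is a polytope $Q^2(P)$ of size $N^{O(m)}$ such that $P^{01}\subseteq Q^2(P)\subseteq P$ and $x(Z^*)\le K_2\,x(Z)$ on $Q^2(P)$ for every $Z$.*

*Proof.* Write $Q^1=Q^1(P)$ and put
$$Q^2(P)=\bigcap_{j\in[N]}\operatorname{conv}\big((Q^1\cap\{x_j=0\})\cup(Q^1\cap\{x_j=1\})\big).$$
Let $x\in Q^2(P)$ and $j\in Z^*$ with $x_j>0$. Then $x\ge x_jx'$ for some $x'\in Q^1$ with $x'_j=1$.

Obtain $Z'$ from $Z$ by adding all indices of the block of $j$ other than $j$ itself. Then $P_{Z'}=\emptyset$ and $x'(Z')=x'(Z)$. Lemma 2 gives $K_1x'(Z)\ge1$, so $x_j\le K_1x(Z)$. Summing over $j\in Z^*$ completes the proof. ∎

### 3.3. Frames

There are exponentially many faces, but a matrix with few rows sees only polynomially many shapes among them, up to polynomial distortion. We now make this precise.

An *exchange* is the difference of two unit vectors whose indices lie in the same block. Let $B$ be a matrix with $N$ columns and at most $m$ rows. A *frame* for $B$ is a matrix $T$ whose columns are exchanges and for which the columns of $BT$ are linearly independent. We allow $T$ to have no columns. There are $N^{O(m)}$ frames.

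Fix a frame $T$. Link two indices $j,j'$ of the same block if $B_j-B_{j'}=BT\alpha$ for some $\alpha$ with $\|\alpha\|_\infty\le1$. Choose a representative in each connected component, and let $\bar\jmath$ denote the representative of $j$. Call a matrix *clustered* if its columns $j$ and $\bar\jmath$ agree for every $j$. Summing along a path of links from $\bar\jmath$ to $j$ gives
$$B=\bar B+BTG, \tag{3}$$
where $\bar B$ is the clustered matrix with columns $B_{\bar\jmath}$, and the entries of $G$ lie in $[-N,N]$. This decomposition depends on $B$ and $T$ but not on any face.

**Lemma 4.** *Suppose that $Z^*$ contains no block. Then there are a frame $T$ for $B$ and a point $x^\circ\in P_Z$ such that*

1. *$x^\circ+T\alpha\in\Delta_Z$ whenever $\|\alpha\|_\infty\le N^{-2}$, and*
2. *for every matrix $F$ that is clustered with respect to $T$, the map $x\mapsto Fx$ is constant on $\Delta_{Z^*}$.*

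*Proof.* Let $W=[N]\setminus Z^*$. For each $j\in W$, take a point of $P_Z$ with $x_j=1$, and let $x^\circ$ be the average of these points. Then $x_j^\circ\ge1/N$ for $j\in W$.

Consider the images under $B$ of the exchanges supported in $W$. Choose among them a basis of their span with maximum volume, and let $T$ consist of the corresponding exchanges. The vector $T\alpha$ is supported in $W$ and sums to zero on each block. If $\|\alpha\|_\infty\le N^{-2}$, its entries are at most $m/N^2\le1/N$ in absolute value. This proves property 1.

By Cramer's rule and maximality, the image of any exchange supported in $W$ has coefficients in $[-1,1]$ in this basis. Hence the indices of $W$ in any one block are linked to one another and share a representative. This proves property 2. ∎

## 4. Construction Procedure

We first build a tight relaxation of $P$. We then remove the integrality conditions one at a time.

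### 4.1. Linear Equations

**Proposition 1.** *Let $K_3=K_2^2$. Then $P$ has a $K_3$-tight relaxation $Q^3(P)\subseteq Q^2(P)$ of size $N^{O(m)}$.*

*Proof.* **Construction.** Let $M=2K_3N^4$. Fix a frame $T$ for $E$ with $\rho$ columns, and write $E=\bar E+ETG$ as in (3). Choose a nonsingular $r\times r$ matrix, with first $\rho$ rows $H$ and remaining rows $H'$, such that $HET=I$ and $H'ET=0$. Then $H'E=H'\bar E$ is clustered, and $HE=H\bar E+G$. Rounding entrywise, put
$$\hat G=\lfloor MG\rfloor,\qquad\hat F=\lfloor MH\bar E\rfloor,\qquad R=HE-(\hat G+\hat F)/M.$$
The matrix $\hat F$ is clustered, and the entries of $R$ lie in $[0,2/M]$.

For $x\in P^{01}$, the integer vectors $u=\hat Gx$ and $u'=\hat Fx$ satisfy
$$\|u\|_\infty\le MN^2,\qquad MHe-u-u'\in[0,2N]^\rho.$$
There are $N^{O(m)}$ integer pairs $(u,u')$ with these properties. For each of them, let
$$P'=\{x\in\Delta:\hat Fx=u',\ H'Ex=H'e\},$$
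$$Q_{T,u,u'}=P\ \cap\ Q^1(P')\ \cap\ \operatorname{conv}\{\xi\in\Delta^{01}:\hat G\xi=u\}.$$
The last polytope has size $N^{O(m)}$ by (F2): a path selects one index per block and records the partial sum of the columns of $\hat G$. Define
$$Q^3(P)=Q^2(P)\cap\bigcap_T\operatorname{conv}\Big(\bigcup_{u,u'}Q_{T,u,u'}\Big).$$
This polytope contains $P^{01}$ and has size $N^{O(m)}$.

**Tightness.** Let $c\in[0,K_3]^N$ satisfy $c\cdot x\ge1$ on $P_Z$. By Lemmas 1(b) and 3, it is enough to prove
$$c\cdot x+K_2\,x(Z^*)\ge1 \tag{4}$$
on $Q^3(P)$. This is clear if $Z^*$ contains a block. Otherwise, take $T$ and $x^\circ$ from Lemma 4 with $B=E$. We prove (4) on each $Q_{T,u,u'}$.

If $P'_{Z^*}=\emptyset$, then (4) follows from Lemma 2. Suppose instead that $P'$ meets $\Delta_{Z^*}$. The equations of $P'$ have clustered matrices, so $\Delta_{Z^*}\subseteq P'$.

Write $x\in Q_{T,u,u'}$ as a convex combination of points $\xi\in\Delta^{01}$ with $\hat G\xi=u$. Let $\varepsilon$ be the total weight of the points outside $\Delta_{Z^*}$, so that $\varepsilon\le x(Z^*)$. If $\varepsilon=1$, then (4) holds. Otherwise, let $x'\in\Delta_{Z^*}$ be the weighted average of the remaining points. Then $x\ge(1-\varepsilon)x'$ and $\|x-x'\|_\infty\le\varepsilon$.

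Each of $\hat G$, $\hat F$ and $H'E$ takes the same value at $x$ and at $x'$. Put $\alpha=HE(x-x')=R(x-x')$. Then
$$E(x'+T\alpha)=e,$$
as one sees by multiplying by $H$ and by $H'$. Moreover, $\|\alpha\|_\infty\le2N\varepsilon/M=\eta/N^2$, where $\eta=\varepsilon/(K_3N)$. Lemma 4 gives $\eta x^\circ+T\alpha\in\eta\Delta_Z$, and therefore
$$\frac{x'+T\alpha+\eta x^\circ}{1+\eta}\in P_Z.$$
The function $c$ is at least $1$ at this point and at most $K_3N$ on $\Delta$. Hence $1\le c\cdot x'+\eta K_3N=c\cdot x'+\varepsilon$. It follows that
$$c\cdot x\ge(1-\varepsilon)^2\ge1-2x(Z^*).$$
Since $K_2\ge2$, this proves (4). ∎

### 4.2. Integrality Conditions

Define $C_0=K_3$ and $C_p=K_2(1+NK_3)\,C_{p-1}$, so that $C_p=N^{O(p+1)}$.

**Proposition 2.** *For every system of type $(r,p)$, the set $X$ has a $C_p$-tight relaxation of size $N^{O(m(p+1))}$. For fixed $m$ it can be computed in polynomial time.*

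*Proof.* We use induction on $p$, keeping $m$ and $N$ fixed. Proposition 1 is the case $p=0$. Let $p\ge1$, and put
$$K=K_2C_{p-1},\qquad\Omega=KN^3\omega(p),\qquad B=\begin{bmatrix}E\\A\end{bmatrix}.$$

**Step 1: construction.** Call a frame $T$ for $B$ *flat* if there are $\pi\in\mathbb Z^p\setminus\{0\}$ and $\mu\in\mathbb Q^r$ such that the row vector $a=\pi^\top A-\mu^\top E$ satisfies $\|aT\|_1\le\Omega$. Fix such a pair for each flat frame. Dividing by a common factor, we may assume that the entries of $\pi$ are coprime. We can then complete $\pi^\top$ to a unimodular matrix by $p-1$ further rows, which form a matrix $\Pi$.

Put $\hat a_j=a_j-\lfloor a_{\bar\jmath}\rfloor$. By (3) we have $|a_j-a_{\bar\jmath}|\le N\Omega$, so $|\hat a_j|\le N\Omega+1$. With $\gamma=\pi\cdot b+\mu\cdot e$, every $x\in P$ satisfies
$$\pi\cdot(Ax+b)=\hat a\cdot x+\gamma+\sum_j\lfloor a_{\bar\jmath}\rfloor x_j. \tag{5}$$
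For each $h$ with $h+\gamma\in\mathbb Z$ and $|h|\le N(N\Omega+1)$, define
$$X^{T,h}=\{x\in P:\ \hat a\cdot x=h,\ \ \Pi(Ax+b)\in\mathbb Z^{p-1}\}.$$
This is a system of type $(r+1,p-1)$. Let $Q^{T,h}$ be its $C_{p-1}$-tight relaxation, and put
$$Q=Q^3(P)\cap\bigcap_{T\text{ flat}}\operatorname{conv}\Big(\bigcup_hQ^{T,h}\Big).$$

The last sum in (5) is an integer at every binary point. So for each flat $T$, every point of $X^{01}$ lies in some $X^{T,h}$. Hence $X^{01}\subseteq Q$. There are $N^{O(m)}$ pairs $(T,h)$, which gives the size bound.

For fixed $m$, testing flatness and finding $(\pi,\mu)$ amounts to $p$ mixed-integer programs in fixed dimension, one for each condition $\pi_i\ge1$. These are solvable in polynomial time (Lenstra 1983). All other steps, including those of Section 3 and Proposition 1, use rational linear algebra, Hermite normal forms, (F1) and (F3). The recursion has depth $p$, so all encoding lengths remain polynomial.

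**Step 2: inequalities whose left side vanishes somewhere on $P_Z$.** Suppose that $c\in[0,K]^N$, that $c\cdot x\ge1$ on $X_Z$, and that $c\cdot x^*=0$ for some $x^*\in P_Z$. We claim that
$$c\cdot x+Kx(Z)\ge1\quad\text{on }Q. \tag{6}$$
By Lemma 3, it suffices to prove $c\cdot x+C_{p-1}x(Z^*)\ge1$ on $Q$. We may assume that $Z^*$ contains no block. Take $T$ and $x^\circ$ from Lemma 4.

We first show that $T$ is flat. Let $\tau=1/(2KN)$. For every $\alpha$ with $ET\alpha=0$ and $\|\alpha\|_\infty\le N^{-2}$, the point
$$x(\alpha)=(1-\tau)x^*+\tau(x^\circ+T\alpha)$$
lies in $P_Z$ and has $c\cdot x(\alpha)\le1/2$. It therefore does not lie in $X$. The vectors $Ax(\alpha)+b$ thus form a compact convex set without integer points. By (F4), some nonzero integral $\pi$ satisfies
$$2\tau N^{-2}\max\{\pi^\top AT\alpha:\ ET\alpha=0,\ \|\alpha\|_\infty\le1\}\le\omega(p).$$
By linear programming duality, the maximum equals $\min_\mu\|(\pi^\top A-\mu^\top E)T\|_1$. This value is at most $\Omega$, so $T$ is flat.

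Now use the pair $(\pi,\mu)$ that was fixed for $T$ in Step 1. The last sum in (5) has clustered coefficients. By Lemma 4 it is constant on $\Delta_{Z^*}$, and the constant is an integer because it is attained at a binary point.

Consequently, at every $x\in(X^{T,h})_{Z^*}$, both $\pi\cdot(Ax+b)$ and $\Pi(Ax+b)$ are integral. Unimodularity gives $x\in X_Z$, and so $c\cdot x\ge1$. By the induction hypothesis, $c\cdot x+C_{p-1}x(Z^*)\ge1$ holds on every $Q^{T,h}$. It therefore holds on $Q$, which proves (6).

**Step 3: arbitrary inequalities.** Let $c\ge0$ satisfy $c\cdot x\ge1$ on $X_Z$. If this inequality also holds on $P_Z$, Proposition 1 applies. Otherwise, the minimum of $c\cdot x$ over $P_Z$ equals $1-\delta$ for some $\delta\in(0,1]$. Let $x^*$ be a minimizer. Dividing the optimal reduced costs by $\delta$ gives a vector $\bar c\ge0$, zero on $Z$, such that
$$c\cdot x=1-\delta+\delta\,\bar c\cdot x\quad\text{on }P_Z. \tag{7}$$
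Thus $\bar c\cdot x^*=0$, and $\bar c\cdot x\ge1$ on $X_Z$.

Let $Y=\{j:\bar c_j>K\}$ and $\hat c_j=\min\{\bar c_j,K\}$. The set $Y$ is disjoint from $Z$, and $x^*(Y)=0$. Step 2 therefore applies to the set $Z\cup Y$ and to the vector obtained from $\bar c$ by zeroing the entries in $Y$. It yields
$$\hat c\cdot x+Kx(Z)\ge1\quad\text{on }Q. \tag{8}$$

It remains to pass from $\hat c$ back to $c$. Let $n_0$ be the number of blocks, and put
$$\tilde c=c+\delta(K\mathbf 1-\hat c)\ge0,\qquad\zeta=1-\delta+\delta Kn_0\in[1,KN].$$
By (7) and $\hat c\le\bar c$, we have $\tilde c\cdot x\ge\zeta$ on $P_Z$. Proposition 1, applied to $\tilde c/\zeta$, gives $\tilde c\cdot x\ge\zeta-\zeta K_3x(Z)$ on $Q$. Rearranging and using (8), we obtain
$$c\cdot x\ \ge\ 1-\delta+\delta\,\hat c\cdot x-KNK_3\,x(Z)\ \ge\ 1-K(1+NK_3)\,x(Z).$$
Since $K(1+NK_3)=C_p$, the polytope $Q$ is $C_p$-tight. ∎

## 5. Formulations for Quantized Activation Functions

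### 5.1. From Binary Points to the Convex Hull

By Lemma 1, the relaxation of Proposition 2 lies between $\operatorname{conv}(X^{01})$ and $\operatorname{conv}(X)$. We close this gap by representing each vertex of $\operatorname{conv}(X)$ as a binary point of a larger system.

*Proof of Theorem 2.* Let $B$ be the matrix obtained by stacking $E$ and $A$, and let $q_0$ be a common denominator of all the data. A vertex $x$ of $\operatorname{conv}(X)$ is a vertex of a slice $\{x\in\Delta:Bx=d\}$, where $q_0d$ is integral.

Choose a vertex $v$ of $\Delta$ whose support lies in that of $x$. For every other index in the support of $x$, take the exchange between it and the index that $v$ selects in the same block. Since $x$ is a vertex of the slice, the images of these exchanges under $B$ are linearly independent. The exchanges therefore form a frame $T$, and
$$x=v+T\alpha,\qquad BT\alpha=d-Bv$$
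for some $\alpha$. In particular, $x$ has at most $m+1$ nonzero entries in each block.

For each frame $T$, let $q=q(T)$ be the absolute value of a fixed nonzero maximal minor of $q_0BT$, with $q=1$ for the empty frame. Then $\log q=L^{O(1)}$, and Cramer's rule shows that $qx$ is integral.

Split $q$ into positive integers by the rule
$$q_i=\left\lceil\frac{q-q_1-\dots-q_{i-1}}{m+1}\right\rceil\qquad(i=1,2,\dots),$$
stopping when nothing remains. This takes $g\le1+(m+1)\ln q$ steps. Define
$$\varphi_T:\Delta^g\to\Delta,\qquad\varphi_T(\xi^1,\dots,\xi^g)=\sum_{i=1}^g\frac{q_i}{q}\,\xi^i.$$

The vertex $x$ is the image of a binary point. To see this, start from $qx$ and treat each block separately. Before step $i$, the remaining nonnegative integer entries sum to $q-q_1-\dots-q_{i-1}$, and at most $m+1$ of them are nonzero. One of them is therefore at least $q_i$. Subtract $q_i$ from it, and let $\xi^i$ select its index.

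The set $\varphi_T^{-1}(X)$ is defined by a system of type $(r,p)$ on the product of simplices $\Delta^g$, which has $L^{O(1)}$ coordinates. Let $Q_T$ be its relaxation from Proposition 2. Lemma 1 gives $\varphi_T(Q_T)\subseteq\operatorname{conv}(X)$. We have just shown that every vertex of $\operatorname{conv}(X)$ lies in one of these images. Hence
$$\operatorname{conv}(X)=\operatorname{conv}\Big(\bigcup_T\varphi_T(Q_T)\Big).$$
There are $L^{O(m)}$ frames, so (F1) completes the proof. ∎

**Corollary 1.** *Let $Y\subseteq\mathbb R^n\times\mathbb Z^p$ be defined by finite bounds on all variables and by $r$ further linear inequalities, with $r+p\ge1$ and encoding length $L$. Then $\operatorname{conv}(Y)$ has an extended formulation of size $L^{O((r+p)^2)}$.*

*Proof.* Add a bounded slack variable to each of the $r$ inequalities. Write every variable as a convex combination of its two bounds, and apply Theorem 2. ∎

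### 5.2. Several Neurons

*Proof of Theorem 1.* Fix a regime for each neuron, which fixes $z$. Describe $x\in D$ by one simplex of convex multipliers for each summand of $D$. For each neuron, introduce three interval variables: $u$ and $t$ with the bounds in (1), and a remainder $\sigma\in[0,1]$. Each interval is the image of a simplex with two vertices. The output $y$ is an affine function of $u$ and $t$.

With $\alpha$ and $\beta$ taken from the chosen regime, neuron $\nu$ imposes only
$$u_\nu=w_\nu\cdot(x,y_1,\dots,y_{\nu-1})+b_\nu,\qquad\alpha u_\nu+\beta=t_\nu+\sigma_\nu,\qquad t_\nu\in\mathbb Z.$$
The part of $S$ with the given $z$ is thus an affine image of the set defined by a system of type $(2m,m)$ with encoding length $L^{O(1)}$. There are at most $L^m$ choices of regimes. Theorem 2 and (F1) give the formulation.

A point of $\operatorname{conv}(S)$ with integral $z$ is a convex combination of points of $S$ with that same $z$. It therefore has $x\in D$ and satisfies the linear constraints in (1) for the corresponding regimes. If $t$ is also integral, the point lies in $S$. ∎

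The polytope $\operatorname{conv}(S)$ is thus an ideal formulation of the group of neurons. The word "ideal" refers here to the projection onto $(x,y,t,z)$. We do not claim that $t$ and $z$ are integral at every vertex of the lifted polytope.

The size cannot be polynomial in $m$. Take $x\in[0,1]^n$ and the $m=n(n+1)/2$ neurons $y_{ij}=\max\{0,x_i+x_j-1\}$ for $i\le j$. The valid inequalities $y_{ii}\le x_i$ are all tight at a point of $S$ exactly when $x$ is binary. They define a face that projects onto the correlation polytope, which needs size at least $1.5^n=2^{\Omega(\sqrt m)}$ (Kaibel and Weltge 2015).

### 5.3. One Neuron

For a box with one integrality condition, reduction modulo one can be carried out directly.

**Proposition 3.** *For all $\gamma\in\mathbb R^n_+$ and $b\in\mathbb R$, the convex hull of*
$$Y=\Big\{x\in\mathbb R^n:0\le x\le\gamma,\ \sum_jx_j+b\in\mathbb Z\Big\}$$
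*has an extended formulation of size $O(n^2)$.*

*Proof.* Put $g_j=\max\{\lfloor\gamma_j\rfloor-1,0\}$ and $\gamma'_j=\gamma_j-g_j$. Then $\gamma_j'<2$, and $\gamma'_j\ge1$ whenever $g_j\ge1$. It follows that
$$[0,\gamma_j]=\{0,1,\dots,g_j\}+[0,\gamma_j'].$$
Define $Y'$ in the same way as $Y$, with $\gamma'$ in place of $\gamma$. Adding an integer vector does not affect the integrality condition, so $Y=\prod_j\{0,\dots,g_j\}+Y'$. Therefore
$$\operatorname{conv}(Y)=\prod_j[0,g_j]+\operatorname{conv}(Y').$$
The set $Y'$ is a union of at most $2n$ slices of a box, and (F1) applies. ∎

The example of Hildebrand et al. (2015) is an affine image of such a set. An unclipped neuron $y=\lfloor w\cdot x+b\rfloor$ over a box also reduces to this form. Write $y=w\cdot x+b-\sigma$ with $\sigma\in[0,1]$, set aside the inputs with zero weight, and rescale the other coordinates. Its hull therefore needs only $O(n)$ pieces, regardless of the number of quantization levels.

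## 6. Conclusion

We showed that any fixed number of quantized neurons can be convexified together, exactly, by a linear program of size polynomial in the bit width. A verifier can thus impose the hull of every group of $m$ neurons in a layer without listing the quantization levels or generating cuts. The same construction applies to bounded mixed-integer programs with a fixed number of rows and integer variables.

The general construction has a large exponent, and we have not tested it computationally. Of the formulations given here, only that of Proposition 3 is small enough to use as it stands. It remains open whether the exponent $O(m^2)$ can be lowered to $O(m)$, and whether pairs of neurons admit a comparably simple formulation.
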